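# Neural Scaling Laws Beyond Perturbation Theory: An Exact Solution for Polynomial Models with Gaussian Meta Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Maloney, Roberts and Sully derived neural scaling laws from linear regression on random features of power-law data. They asked what happens when the model is nonlinear in its parameters, so that it can learn a representation. Previous work computes the leading perturbative correction. We solve the problem for polynomial models of every fixed degree and at every coupling. We assume independent Gaussian meta features, Gaussian data with an infinite power-law spectrum, and clean labels from a Gaussian linear teacher.

When the number of parameters $N$ and the number of samples $T$ grow proportionally, we prove a variational formula for the test loss of the global minimizer of the ridge objective. It holds for all but countably many values of the rescaled ridge. Together with its infinite-data version, it shows that:

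1. The scaling exponents do not change.
2. With infinite data, a nonlinear model of degree $p$ performs like a linear model with $\eta N$ parameters, where $1<\eta\le\min\{p,2\log(1+p)\}$. The duality between data and parameters is therefore broken.
3. For every nonlinear model, the rescaled loss stays bounded over $T\le N$ when the ridge is removed after the large-size limit. This includes the point $T=N$, where the linear model diverges.
4. The quadratic model has a closed-form solution up to an explicit glass transition, and that closed form fails beyond it.

## 1 Introduction

The test loss of large networks falls as a power of model size and of dataset size [2, 3]. Maloney, Roberts and Sully [1] reproduced this behavior in a model that can be solved. Its inputs are Gaussian with spectrum $\lambda_I=I^{-1-\alpha}$, and a linear readout of $N$ random features is fitted to $T$ samples. For an infinite latent space, and in suitable units, the ridgeless loss is

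$$
\mathcal L=\frac{k\,\min(N,T)^{-\alpha}}{1-\min(N,T)/\max(N,T)},\qquad
k=\left[\frac{\pi/(1+\alpha)}{\sin(\pi/(1+\alpha))}\right]^{1+\alpha}. \tag{1}
$$

This formula has a single exponent, is symmetric under $N\leftrightarrow T$, and has a pole at $N=T$.

The features behind (1) never move during training. For this reason, Ref. [1] ends by proposing to add a term quadratic in the parameters, whose coefficients are random *meta features* [4]. The proposal raises several questions:

- Can representation learning make the exponents for $N$ and $T$ unequal?
- Does it lower the loss, and by how much?
- What becomes of the duality and of the pole?
- How far can an expansion around the linear model be trusted?

These questions are hard because training is no longer convex. There is no formula for the trained parameters to which random matrix theory could be applied.

In this paper we answer them for models of any fixed polynomial degree with independent Gaussian meta features. We keep the data and the Gaussian teacher of [1], take clean labels and an infinite latent space, and study the global minimum of the training objective.

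Our main result, Theorem 1, gives the limiting test loss at fixed $T/N$ for all but countably many ridges. A linear random feature model behaves like kernel regression with one renormalized ridge [6, 7]. We find that a nonlinear model has a whole *profile* of renormalized ridges, selected by a one-dimensional variational problem. Its test loss is an integral of kernel losses over that profile.

Two consequences are invisible at any finite order in the coupling $\kappa$ of the quadratic model. First, the ridgeless loss at $T=N$ is finite, of order $\kappa^{-1/2}T^{-\alpha}$ for small $\kappa$. Second, for every $\kappa>0$ the ridgeless learning curve has a phase transition at some $T/N<1$. Here and below, "ridgeless" means that the ridge is removed after the large-size limit, as in [1].

The closest earlier work is by Dong, Huang and Guillen [5]. They computed the leading correction for the quadratic model and found that, at that order, it changes amplitudes but not exponents. Their correction diverges as $T\to N$. We prove their overparameterized clean-label formula and replace the expansion by an exact answer. Feature learning can improve exponents in other senses, such as the exponent in training time [8], which we do not study.

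Our analysis rests on the ground state of a random nonlinear least-squares problem. That problem has been studied with replicas [9, 10] and through rigorous bounds and algorithms [11].

<p align="center">◆◆◆◆</p>

In §2 we collect tools from spin glass theory. In §3 we define the model, average over the meta features and then over the data, and assemble the result. In §4 we answer the four questions. Two calculations are placed in the appendices.

## 2 Prerequisites from Spin Glass Theory

Let $\langle\cdot\rangle$ average over independent draws $\sigma^1,\sigma^2,\dots$ from a random probability measure on a unit sphere. Their **overlaps** are $R_{ab}=\sigma^a\cdot\sigma^b$. A sequence of such measures satisfies the **Ghirlanda–Guerra (GG) identities** if

$$
n\,\mathbb E\langle \varphi R_{1,n+1}^j\rangle-\mathbb E\langle \varphi\rangle\,\mathbb E\langle R_{12}^j\rangle-\sum_{a=2}^n\mathbb E\langle \varphi R_{1a}^j\rangle\longrightarrow0 \tag{2}
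$$

for all $j,n\ge1$ and every continuous function $\varphi$ of the overlaps of the first $n$ draws.

We write "w.h.p." for "with probability tending to one." Constants $C$ may change from line to line.

### 2.1 Known Properties

**Fact A (Ruelle cascades; [12, Chs. 2 and 4], [14, Ch. 5]).** Fix $0=m_0<m_1<\dots<m_l<m_{l+1}=1$. The cascade is a random probability vector $(v_a)$ on the leaves $a\in\mathbb N^l$ of a tree. Write $a|i$ for the ancestor of $a$ at depth $i$, and attach independent standard Gaussian vectors to the vertices.

Let $U(a)=U(g_{a|0},\dots,g_{a|l})$ and define

$$
U_l=U,\qquad U_{i-1}=m_i^{-1}\log\mathbb E_{g_i}e^{m_iU_i}.
$$

Assume these are finite. Given the root vector, $\log\sum_av_ae^{U(a)}-U_0$ has mean zero, and its variance is bounded in terms of the $m_i$ alone. Two leaves drawn with weights proportional to $v_ae^{U(a)}$ share their ancestor at depth $i$ with averaged probability $1-m_i$.

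If $\zeta=\sum_{i=0}^l(m_{i+1}-m_i)\delta_{r_i}$ with $0\le r_0<\dots<r_l\le1$, the *cascade for $\zeta$* assigns overlap $r_i$ to two draws whose deepest common ancestor has depth $i$.

**Fact B (Panchenko; [13], [12, §2.4]).** Under (2), every limit $\zeta$ of the law of $R_{12}$ is supported on $[0,1]$. It determines the limiting law of the entire off-diagonal overlap array. This law depends continuously on $\zeta$, and for finitely supported $\zeta$ it is the law given by the cascade.

**Fact C (Gaussian norms; [18]).** View an $m\times n\times\dots\times n$ standard Gaussian tensor of fixed order as a multilinear map into $\mathbb R^m$. By the usual net argument, its norm is $O(\sqrt m+\sqrt n)$ w.h.p. If $m\le n/4$, the smallest singular value of an $m\times n$ standard Gaussian matrix is at least $\sqrt n/4$ w.h.p.

### 2.2 Adding a Quadratic Constraint

Let $c$ be a nonconstant polynomial with nonnegative coefficients. We write $dc$ for the measure $c(0)\delta_0+c'(t)\,dt$ on $[0,1]$. For a probability measure $\zeta$ on $[0,1]$, set

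$$
\chi_\zeta(t)=\int_t^1\zeta([0,r])\,dr=1-t-\int(r-t)_+\,d\zeta(r), \tag{3}
$$

$$
X_\zeta(t)=\int_t^1c'(r)\,\zeta([0,r])\,dr=c'(t)\chi_\zeta(t)+\int_t^1c''\chi_\zeta. \tag{4}
$$

**Lemma 1.** Suppose (2) holds and the law of $R_{12}$ tends to $\zeta$. Let $Y$ be an independent centered Gaussian field with covariance $c(\sigma\cdot\sigma')$, and let $b>0$. Then

$$
\mathbb E\log\langle e^{-bY^2/2}\rangle\longrightarrow-\frac12\int\frac{dc}{1/b+X_\zeta}. \tag{5}
$$

For a product of finitely many such factors with independent fields, the right-hand sides add.

*Proof.* The variable $V=\langle e^{-bY^2/2}\rangle$ lies in $(0,1]$, and

$$
\mathbb EV^n=\mathbb E\big\langle\det\big(1+b\,[c(R_{aa'})]_{a,a'\le n}\big)^{-1/2}\big\rangle .
$$

Jensen's inequality gives $\mathbb E(\log V)^2\le b^2c(1)^2$. Hence $\mathbb E\log V$ is continuous in the law of the overlap array. The right side of (5) is continuous in $\zeta$. By Fact B, it suffices to check (5) for a cascade.

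Since $R_{aa}=1$, each draw from the cascade carries a private Gaussian increment of variance $c(1)-c(r_l)$. For a standard normal $g$,

$$
\frac1m\log\mathbb E\,e^{-m(y+\sqrt v\,g)^2/2W}=-\frac{y^2}{2(W+mv)}-\frac12\int_0^v\frac{dv'}{W+mv'}.
$$

Start from $W=1/b$ and apply this to the private increment, with $m=1$. Then apply it at each level $i=l,\dots,1$ of Fact A, with $v=c(r_i)-c(r_{i-1})$. Averaging over the root, which has variance $c(r_0)$, gives (5). The recursion is additive over independent fields. ∎

### 2.3 Enforcing the Identities

Put $s=N^{2/5}$ and $u=N^{-3/20}$, so that $s^2u^2=\sqrt N$. To the exponent of a random partition function $Z$, add

$$
s\sum_{j\ge1}2^{-j}\mu_j\,g_j(\sigma),\qquad \mu\in[0,3]^{\mathbb N}, \tag{6}
$$

where the $g_j$ are independent Gaussian fields with covariance $(\sigma\cdot\sigma')^j$. The function $f(\mu)=\mathbb E\log Z$ is convex. Gaussian integration by parts gives

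$$
0\le\partial_{\mu_j}f\le2s^24^{-j}\mu_j. \tag{7}
$$

Thus (6) changes $f$ by $O(s^2)=o(N)$. Let $\omega_j(\mu)=f(\mu+ue_j)+f(\mu-ue_j)-2f(\mu)$.

**Lemma 2.** Suppose $\operatorname{Var}\log Z=O(N)$ uniformly in $\mu$. Then (2) holds along any sequence of $\mu\in[1,2]^{\mathbb N}$ with $\sum_j\omega_j(\mu)\le s^2u^{3/2}$. This condition fails on a subset of $[1,2]^{\mathbb N}$ of product measure $O(\sqrt u)$.

*Proof.* Let $W=s2^{-j}g_j-\partial_{\mu_j}f$. Then

$$
u\langle|W|\rangle\le\log2+\max_\pm\log\langle e^{\pm uW}\rangle .
$$

The two logarithms have standard deviation $O(\sqrt N)$. Their means are nonnegative and sum to $\omega_j$. Therefore

$$
\mathbb E\langle|W|\rangle\le\frac{O(\sqrt N)+\omega_j}{u}=o(s^2).
$$

Integration by parts identifies $\mathbb E\langle \varphi W(\sigma^1)\rangle$ with $-s^24^{-j}\mu_j$ times the left side of (2). This proves the first claim.

By (7), $\int_1^2\omega_j\,d\mu_j\le6\cdot4^{-j}s^2u^2$. Markov's inequality gives the second claim. ∎

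## 3 A Nonlinear Statistical Model

### 3.1 Setup and Definitions

#### Data and Model

Fix $\alpha>0$. Inputs are centered Gaussian with covariance $\Lambda=\operatorname{diag}(I^{-1-\alpha})_{I\ge1}$. The label of $x$ is $w\cdot x$, where the $w_I$ are independent standard normals.

Fix a polynomial $\xi(t)=\sum_{j=1}^p\xi_jt^j$ with $\xi_j\ge0$ and $\xi_p>0$. For $\theta\in\mathbb R^N$, the model is

$$
z(x;\theta)=\sum_{j=1}^p\sqrt{\xi_j}\sum_{i_1,\dots,i_j=1}^N\psi_{i_1\dots i_j}(x)\,\theta_{i_1}\cdots\theta_{i_j}. \tag{8}
$$

Each $\psi_{i_1\dots i_j}$ is a linear function of $x$ with its own independent standard normal weights.

The case $\xi(t)=t$ is the model of [1]. We call $\xi(t)=t+\kappa t^2$, with $\kappa>0$, the **quadratic model**. It is the "Id-model" of [5], where our $\kappa$ is half the square of their coupling.

We can write $z(x;\theta)=F(\theta)\cdot x$. The components of $F(\theta)-w$ are independent Gaussian fields with covariance

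$$
\bar\xi(\theta\cdot\theta'),\qquad\bar\xi=1+\xi .
$$

The training objective and the test loss are

$$
\mathcal L_{\mathcal A}(\theta)=\sum_{n=1}^T\big(z(x_n;\theta)-w\cdot x_n\big)^2+\gamma NT^{-\alpha}|\theta|^2,\qquad
\mathcal L(\theta)=\big|\Lambda^{1/2}(F(\theta)-w)\big|^2 .
$$

With this scaling, a fixed $\gamma>0$ has an effect of order one. Let $\theta^\star$ be any global minimizer of $\mathcal L_{\mathcal A}$, selected measurably from the training data.

#### The Variational Problem

Both losses lead to energies of the form

$$
H(\theta)=\sum_i\nu_iY_i(\theta)^2, \tag{9}
$$

where the $Y_i$ are independent Gaussian polynomials with covariance $\bar\xi(\theta\cdot\theta')$. For now the weights $\nu_i>0$ are deterministic. We assume that $N^{-1}\sum_i\min(\nu_i,1)\delta_{\nu_i}$ converges weakly on $(0,\infty)$ to a finite measure $\min(\nu,1)\rho(d\nu)$. Set

$$
D(X)=\int\frac{\nu}{1+\nu X}\,\rho(d\nu).
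$$

For $q>0$, a **profile** is a continuous, positive, nonincreasing, concave function $\chi$ on $[0,q]$. Define

$$
X(t)=\xi'(t)\chi(t)+\int_t^q\xi''\chi,
$$

$$
\mathcal P_q(\chi)=\int_{[0,q]}D(X)\,d\bar\xi-\int_0^q\frac{dt}{\chi},\qquad e(q)=\sup_\chi\mathcal P_q(\chi). \tag{10}
$$

Here $d\bar\xi=\delta_0+\xi'(t)\,dt$. The function $X$ is positive and nonincreasing, because $X'=\xi'\chi'$ and $X(q)=\xi'(q)\chi(q)$.

Set $e(0)=D(0)$, which may be infinite. Large constant profiles show that $e\ge0$. Writing $\chi(t)=q\tilde\chi(t/q)$ and varying $q$ at fixed $\tilde\chi$ shows that $e$ is lower semicontinuous on $[0,\infty)$.

#### Capacity

We will also use

$$
\tau_c(q)=\inf_\chi\frac{\int_0^q dt/\chi}{\int d\bar\xi/X},\qquad
\tau_0(q)=\frac{q\,\xi'(q)}{\bar\xi(q)},\qquad
\Gamma(q)=\int_0^q\!\!\int_t^q\xi''(r)\frac{q-r}{q-t}\,dr\,dt .
$$

Finally, let $D^*(b)=\sup_{X>0}\{D(X)-b/X\}$. This is finite for $b>0$, because $D(X)\le\int_{\nu\le K}\nu\,d\rho+\rho(\nu>K)/X$ for every $K$.

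**Lemma 3.** For $q>0$,

$$
\min\Big\{1,\frac{\xi(q)+\Gamma(q)}{\xi(q)+1}\Big\}\le\tau_c(q)\le\tau_0(q), \tag{11}
$$

$$
\bar\xi(q)\,D^*(\tau_0(q))\le e(q)\le\bar\xi(q)\,D^*(\tau_c(q)). \tag{12}
$$

*Proof.* Constant profiles have $X=\xi'(q)\chi$. They give the upper bound in (11) and the lower bound in (12). The upper bound in (12) follows from $D(X)\le D^*(\tau_c)+\tau_c/X$.

Concavity gives $\chi(r)/\chi(t)\ge(q-r)/(q-t)$ for $r\ge t$. Hence

$$
\int_0^q\Big(\frac1\chi-\frac{\xi'}X\Big)dt=\int_0^q\frac{dt}{X(t)}\int_t^q\xi''(r)\frac{\chi(r)}{\chi(t)}\,dr\ge\frac{\Gamma(q)}{X(0)}.
$$

The ratio defining $\tau_c$ is thus at least $(y+\Gamma)/(y+1)$, where $y=X(0)\int_0^q\xi'/X\ge\xi(q)$. This proves the lower bound in (11). ∎

### 3.2 Meta Feature Averaging

We first minimize (9) on the unit sphere, with bounded weights. In §3.2.1 and §3.2.2:

- the $Y_i$ have any covariance $c(\sigma\cdot\sigma')$ of the kind in §2.2;
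- the weights lie in $[0,K]$, and $N^{-1}\sum_i\delta_{\nu_i}$ tends to a finite measure $\rho$;
- $\mathcal P$ denotes (10) with $q=1$ and with $c$ in place of $\bar\xi$.

For $\beta\ge1$, let $Z=\int e^{-\beta H/2}d\sigma$, where $d\sigma$ is the uniform probability measure. By Fact C, $H$ is $CN$-Lipschitz w.h.p. A cap of radius $1/\beta$ has measure at least $(C\beta)^{-N}$. Therefore, w.h.p.,

$$
0\le-\frac2{\beta N}\log Z-\frac1N\min H\le\frac{C(1+\log\beta)}\beta. \tag{13}
$$

Tilting a measure by a decreasing function of $Y_i^2$ lowers the mean of $Y_i^2$. Hence

$$
\mathbb E\langle Y_i^2\rangle\le c(1), \tag{14}
$$

and $\mathbb E\log Z$ is uniformly Lipschitz in each weight. We may therefore replace the weights by a Poisson process of intensity $N\rho$, at a cost $o(N)$.

Adding one term to $H$ changes $\log Z$ by a quantity with bounded second moment. The Efron–Stein inequality and the Poisson and Gaussian Poincaré inequalities give $\operatorname{Var}\log Z=O(N)$. This holds for fixed or Poisson weights, with or without (6).

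By Lemma 1, the cost of adding terms with intensity $\rho$ will be

$$
\Psi(\zeta)=\frac\beta2\int D(\beta X_\zeta)\,dc .
$$

#### 3.2.1 Removing a Parameter

The upper bound on the minimum uses a special property of the model: its restriction to an equator is the same model with one parameter fewer. Removing a parameter therefore amounts to adding one stiff linear constraint.

Let $f(n,t)$ be $\mathbb E\log Z$ in dimension $n$, with weight intensity $t\rho$ and with the perturbation (6). Take $N^{9/10}\le n\le N$, and let $\langle\cdot\rangle$ be the Gibbs average of the system $(n,n-1)$. Then

$$
f(n,n)-f(n,n-1)=\mathbb E\log\langle e^{-\beta H'/2}\rangle, \tag{15}
$$

where $H'$ is an independent energy with intensity $\rho$. For an independent standard Gaussian $g\in\mathbb R^n$, we claim that

$$
f(n,n-1)-f(n-1,n-1)\ge-\mathbb E\log\big\langle e^{-\beta^2(g\cdot\sigma)^2/2}\big\rangle-\log\beta-C, \tag{16}
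$$

with $C$ independent of $\beta$.

To prove this, restrict the integral $Z\langle e^{-\beta^2(g\cdot\sigma)^2/2}\rangle$ to the slab where $h=\sigma\cdot g/|g|$ satisfies $|h|\le1/(\beta\sqrt n)$. The slab has measure at least $1/(C\beta)$. On it, the extra factor is at least $e^{-|g|^2/2n}$. By Jensen's inequality in $h$, it remains to show that each slice of the slab has expected log-partition function at least $f(n-1,n-1)-C$.

The slice at height $h$ is the system in dimension $n-1$ with every overlap $R$ replaced by $h^2+(1-h^2)R$. Covariances change by $O(h^2)$, and variances do not change. By Gaussian interpolation and (14), $\mathbb E\log Z$ changes by at most

$$
Ch^2\Big(\beta^2\,\mathbb E\sum_i\nu_i^2+s^2\Big)\le C .
$$

This proves (16).

Now add (15) and (16), and average over $\mu\in[1,2]^{\mathbb N}$. The two expectations on the right are bounded for fixed $\beta$, so the exceptional set in Lemma 2 is negligible. Outside that set, Lemma 1 applies along every subsequence on which the overlap law converges. Uniformly in $n$, the averaged increment $f(n,n)-f(n-1,n-1)$ is thus at least

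$$
\inf_\zeta\Big\{-\Psi(\zeta)+\frac12\int_0^1\frac{dt}{\beta^{-2}+\chi_\zeta}\Big\}-\log\beta-C-o(1).
$$

The function $\chi=\beta^{-1}+\beta\chi_\zeta$ is a profile, with $X=\beta X_\zeta+c'(1)/\beta$. Since $D$ is Lipschitz for bounded weights, the expression in braces is at least $-\frac\beta2\mathcal P(\chi)-C$.

Sum over $n$. By Jensen's inequality, the starting term at $n\approx N^{9/10}$ is at least $-o(N)$. We obtain

$$
\limsup_{N\to\infty}\Big(-\frac2{\beta N}\mathbb E\log Z\Big)\le\sup_\chi\mathcal P(\chi)+\frac{C(1+\log\beta)}\beta. \tag{17}
$$

#### 3.2.2 Adding a Field

For the opposite bound we use Mourrat's contact-point method [15]. Fix

$$
\zeta_*=\sum_{i=0}^l(m_{i+1}-m_i)\delta_{r_i},\qquad 0\le r_0<\dots<r_l<1,
$$

and put

$$
b_i=\sum_{j\ge i}(m_{j+1}-m_j)r_j,\qquad S=\frac12\int_0^1\Big(\frac1{\chi_{\zeta_*}(t)}-\frac1{1-t}\Big)dt .
$$

Enlarge the system to pairs $(\sigma,a)$, where the leaf $a$ carries the cascade weight $v_a$. Give the weights $\nu_i$ intensity $tN\rho$, with $t\in[0,1]$. Add to the exponent both (6) and

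$$
\sum_{i=0}^l\Big(\sqrt{Ny_i}\;g_{a|i}\cdot\sigma-\frac{Ny_i}2\Big),\qquad y_i\ge0 .
$$

Call the expected log-partition function $f(t,y,\mu)$. Poisson differentiation and Gaussian integration by parts give

$$
\frac{\partial_tf}N=\int\mathbb E\log\langle e^{-\beta\nu Y^2/2}\rangle\,\rho(d\nu),\qquad
\frac{\partial_{y_i}f}N=-\frac12\mathbb E\langle R_{12}\mathbf 1_{E_i}\rangle. \tag{18}
$$

Here $E_i$ is the event that the two leaves agree at depth $i$. By Fact A, it has probability $1-m_i$.

For bounded $y$, the variance of the log-partition function is still $O(N)$. Indeed, Fact A bounds the contribution of the cascade and the non-root fields by a constant, and the earlier inequalities handle the remaining randomness.

Appendix A shows that, uniformly in $y$ and $\mu$,

$$
\frac{f(0,y,\mu)}N\le S-\frac12\sum_ib_iy_i+o(1)\Big(1+\sum_iy_i\Big). \tag{19}
$$

Choose $\epsilon>0$ and then a small $\delta>0$. Maximize

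$$
\Xi=\frac{f(t,y,\mu)}N+t\big(\Psi(\zeta_*)-\epsilon\big)+\frac12\sum_i(b_i-\delta)y_i-\frac{10s^2}N\sum_j4^{-j}(\mu_j-1)^2
$$

over $t\in[0,1]$, $y\in[0,\infty)^{l+1}$ and $\mu\in[0,3]^{\mathbb N}$.

Since $f$ decreases in $t$, (19) confines the search to a set of $y$ bounded uniformly in large $N$. By (7) and (18), $\Xi$ is continuous in the product topology. Hence the maximum is attained.

We claim that it is attained at $t=0$ for all large $N$. Suppose instead that $t>0$ along a subsequence, and examine the three sets of variables in turn.

*The variables $\mu$.* By (7), each $\mu_j$ lies in $[1,10/9]$. Comparing with $\mu\pm ue_j$ gives $\omega_j\le20\cdot4^{-j}s^2u^2$. Lemma 2 therefore gives the GG identities at the maximizer. Pass to a subsequence along which the overlap law tends to some $\zeta$.

*The variables $y$.* Increasing $y_i$ cannot increase $\Xi$, so $\mathbb E\langle R_{12}\mathbf 1_{E_i}\rangle\ge b_i-\delta$. For every $r\in[0,1]$ and every $i$, it follows that

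$$
\mathbb E\langle(R_{12}-r)_+\rangle\ge b_i-r(1-m_i)-\delta .
$$

On the other hand,

$$
\int(r'-r)_+\,d\zeta_*(r')=\max\Big\{0,\ \max_i\big[b_i-r(1-m_i)\big]\Big\}.
$$

By (3), $\chi_\zeta\le\chi_{\zeta_*}+\delta$. By (4), $X_\zeta\le X_{\zeta_*}+c'(1)\delta$. Since $D$ is decreasing and Lipschitz,

$$
\Psi(\zeta)\ge\Psi(\zeta_*)-C_\beta\delta .
$$

*The variable $t$.* Decreasing $t$ cannot increase $\Xi$. By (18) and Lemma 1,

$$
\Psi(\zeta)\le\Psi(\zeta_*)-\epsilon .
$$

The last two bounds contradict each other when $C_\beta\delta<\epsilon$. This proves the claim.

By (19), we now have $\max\Xi\le S+o(1)$. Evaluate $\Xi$ at $t=1$, $y=0$, $\mu_j\equiv1$, and let $\epsilon\to0$. This gives

$$
\limsup_{N\to\infty}\frac1N\mathbb E\log Z\le S-\Psi(\zeta_*). \tag{20}
$$

Finally, let $\chi$ be a piecewise linear profile. For large $\beta$, the function $\min\{\chi(t)/\beta,\,1-t\}$ equals $\chi_{\zeta_*}$ for some $\zeta_*$ of the form above. For this choice,

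$$
\beta X_{\zeta_*}\le X,\qquad 2S\le\beta\int_0^1\frac{dt}\chi .
$$

The right side of (20) is therefore at most $-\frac\beta2\mathcal P(\chi)$.

Piecewise linear profiles approximate every profile uniformly, and $\mathcal P$ is continuous under such approximation. Combine (13), (17), (20) and the variance bound, and let $\beta\to\infty$. We have proved:

**Proposition 1.** For bounded weights, $N^{-1}\min_{|\sigma|=1}H\to\sup_\chi\mathcal P(\chi)$ in probability.

Taking $c(t)=\bar\xi(qt)$ and rescaling the profile gives the limit $e(q)$ on the sphere $|\theta|^2=q$.

#### 3.2.3 Restoring the Large Eigenvalues

A power law has unbounded weights. We handle the largest ones by setting aside a few parameters and using them to solve the corresponding equations exactly.

**Proposition 2.** Under the assumption following (9):

(a) If $q\ge0$ and $E<e(q)$, there is $\delta>0$ such that w.h.p. $H(\theta)\ge NE$ for all $\theta$ with $\big||\theta|^2-q\big|\le\delta$.

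(b) If $q>0$ and $\epsilon>0$, then w.h.p. some $\theta$ satisfies $\big||\theta|^2-q\big|\le\epsilon$ and $H(\theta)\le N(e(q)+\epsilon)$.

*Proof.* Let $H_K\le H$ have weights $\min(\nu_i,K)\mathbf 1\{\nu_i>1/K\}$, where $K$ and $1/K$ are not atoms of $\rho$. The corresponding functions $D_K$ and $e_K$ increase to $D$ and $e$. Part (a) follows from Proposition 1 and the Lipschitz bound for $H_K$. At $q=0$, use the law of large numbers in place of Proposition 1.

For (b), split $\theta=(\theta',\theta'')$ with $\theta''\in\mathbb R^n$ and $n=\lfloor\delta N\rfloor$. Consider

$$
\lambda\longmapsto\sup_\chi\Big\{\int D(X)\,d\bar\xi-\lambda\int_0^q\frac{dt}\chi\Big\}.
$$

This function is convex. For $\lambda>0$ it is bounded by $\bar\xi(q)D^*(\lambda\tau_c(q))<\infty$, so it is continuous at $\lambda=1$. We can thus choose $\delta$, independently of $K$, so that Proposition 1 in dimension $N-n$ yields $\theta'$ with

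$$
|\theta'|^2=q,\qquad H_K(\theta',0)\le N(e(q)+\epsilon/2).
$$

Condition on the restrictions to $\theta''=0$. The increments $Y_i(\theta',\theta'')-Y_i(\theta',0)$ are then independent Gaussian polynomials with covariance $\xi(q+\theta''\cdot\tilde\theta'')-\xi(q)$.

For large $K$, at most $n/4$ weights exceed $K$. Write the corresponding fields as the vector

$$
r+J\theta''+Q(\theta''),
$$

where $Q$ collects the terms of degree at least two. We have $|r|^2\le CN/K$. By Fact C, $J$ has a right inverse $J^+$ of norm at most $C/\sqrt n$. Also, $Q$ is $C\sqrt n\,\varrho$-Lipschitz on every ball about the origin of radius $\varrho\le1$.

For large $K$, the map $\theta''\mapsto-J^+(r+Q(\theta''))$ is therefore a contraction of a ball of radius $O((\delta K)^{-1/2})$. At its fixed point, all fields with $\nu_i>K$ vanish.

This choice of $\theta''$ is independent of the increments of the other fields. The weighted sum of their squared increments has mean at most

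$$
\frac C{\delta K}\sum_{\nu_i\le K}\nu_i .
$$

The omitted fields with $\nu_i\le1/K$ contribute, at $(\theta',0)$, an energy with mean $\bar\xi(q)\sum_{\nu_i\le1/K}\nu_i$. After division by $N$, both means become arbitrarily small as $K\to\infty$. The triangle inequality and Markov's inequality finish the proof. ∎

### 3.3 Data Averaging

Let $T/N\to\tau\in(0,\infty)$. Write $\Lambda_T=T^\alpha\Lambda$ and $\Phi=T^{\alpha/2}(x_1,\dots,x_T)$. Diagonalize

$$
\Phi\Phi^\top=V\mathcal KV^\top,\qquad\mathcal K=\operatorname{diag}(\nu_1,\dots,\nu_T),
$$

and put $\Pi=1-VV^\top$.

Parameterize $X\in(0,\infty)$ by $d\in(0,1)$, and define

$$
X=\frac{d^{1+\alpha}}{k(1-d)},\qquad D(X)=\frac{\tau k(1-d)}{d^\alpha},\qquad\ell(X)=\frac{k\,d^{-\alpha}}{1+\alpha(1-d)}. \tag{21}
$$

Appendix B shows that w.h.p. $\nu_i\ge1/C$ and $T\Lambda_T\preceq C(1+\Phi\Phi^\top)$. It also shows that, in probability,

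$$
\frac1N\sum_i\frac{\nu_i}{1+\nu_iX}\to D(X),\qquad
\operatorname{tr}\big[\Lambda_T(1+X\Phi\Phi^\top)^{-2}\big]\to\ell(X),\qquad
\operatorname{tr}[\Lambda_T\Pi]\to k. \tag{22}
$$

Thus $\ell(X)\ge k$ is the rescaled test loss of kernel regression with ridge $1/X$. By passing to subsequences, we may condition on the inputs and treat these limits as deterministic.

#### The Training Term

By rotation invariance, the components of $Y=V^\top(F-w)$ are independent fields with covariance $\bar\xi$. Moreover,

$$
\frac{T^\alpha}N\mathcal L_{\mathcal A}=\frac{Y^\top\mathcal KY}N+\gamma|\theta|^2 .
$$

The first term is an energy of the form (9), with $D$ given by (21).

The ridge keeps $|\theta^\star|$ bounded w.h.p. Proposition 2 and compactness show that the rescaled minimum tends to $\min_q\{e(q)+\gamma q\}$. Every minimizer is positive, because $e(0)=\infty$. If the minimizer $q_\star$ is unique, then also

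$$
|\theta^\star|^2\to q_\star,\qquad H(\theta^\star)/N\to e(q_\star). \tag{23}
$$

The function $\gamma\mapsto\min_q\{e(q)+\gamma q\}$ is concave, and each minimizer is a supergradient. Uniqueness therefore fails for at most countably many $\gamma$.

#### The Test Term

Assume that $q_\star$ is unique. At $\theta^\star$, split

$$
F-w=VY+\Pi(F-w).
$$

Given the inputs and the fields $Y$, the second part is Gaussian with covariance $\bar\xi(|\theta^\star|^2)\Pi$. Since $\|\Pi\Lambda_T\Pi\|\le C/T$, its contribution to $T^\alpha\mathcal L$ concentrates at $k\bar\xi(q_\star)$.

The first part contributes

$$
L_\parallel=\frac{Y^\top BY}T,\qquad B=TV^\top\Lambda_TV,\qquad0\preceq B\preceq C\mathcal K. \tag{24}
$$

In particular, $L_\parallel\le CH/T$ is bounded. The cross term has conditional mean zero and variance $O(L_\parallel/T)$, so it vanishes.

To find $L_\parallel$, replace $\mathcal K$ by $\mathcal K_\epsilon=\mathcal K+\epsilon B$, for small $\epsilon$ of either sign. Let

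$$
W=(1+X\mathcal K_\epsilon)^{-1},\qquad\phi(\epsilon)=N^{-1}\operatorname{tr}[\mathcal K_\epsilon W].
$$

Then $\phi'=N^{-1}\operatorname{tr}[WBW]$ and $\phi''=-2XN^{-1}\operatorname{tr}[WBWBW]$. Since $XB\preceq CW^{-1}$, we have $|\phi''|\le C\phi'$, uniformly in $X$. Consequently,

$$
\phi(\epsilon)\ge\phi(0)+(\epsilon-C\epsilon^2)\phi'(0),\qquad\phi'(0)\to\tau(\ell(X)-k),
$$

where the limit comes from (22).

After a rotation, $Y^\top\mathcal K_\epsilon Y$ again has the form (9). Its spectral measures are tight, so Proposition 2(a) applies along subsequences. Evaluate that bound at $\theta^\star$ and use (23). For every profile $\chi$, we find

$$
e(q_\star)+\epsilon\tau L_\parallel\ge\mathcal P_{q_\star}(\chi)+(\epsilon-C\epsilon^2)\tau\mathcal J(\chi)-o(1),
\qquad \mathcal J(\chi)=\int(\ell(X)-k)\,d\bar\xi .
$$

Using both signs gives, for small $\epsilon>0$,

$$
|L_\parallel-\mathcal J(\chi)|\le C\epsilon\,\mathcal J(\chi)+\frac{e(q_\star)-\mathcal P_{q_\star}(\chi)}{\epsilon\tau}+o(1).
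$$

Along any maximizing sequence, $\mathcal J(\chi)$ is therefore bounded and Cauchy, and $L_\parallel$ converges to its limit. Adding $k\bar\xi(q_\star)=\int k\,d\bar\xi$ completes the calculation.

### 3.4 The Result

**Theorem 1.** Consider the model of §3.1, with $\alpha$ and $\xi$ fixed and $T/N\to\tau\in(0,\infty)$. Define $e$ by (10), with $D$ and $\ell$ as in (21). For every $\gamma>0$,

$$
\frac{T^\alpha}N\mathcal L_{\mathcal A}(\theta^\star)\longrightarrow\min_{q>0}\{e(q)+\gamma q\}
$$

in probability.

For all but countably many $\gamma$, the minimizer $q_\star$ is unique. Whenever it is unique, $|\theta^\star|^2\to q_\star$ and

$$
\boxed{\;T^\alpha\mathcal L(\theta^\star)\longrightarrow L(\tau,\gamma)=\lim_{n\to\infty}\Big[\ell(X_n(0))+\int_0^{q_\star}\ell(X_n(t))\,\xi'(t)\,dt\Big]\;} \tag{25}
$$

in probability. Here $X_n$ comes from any sequence of profiles with $\mathcal P_{q_\star}(\chi_n)\to e(q_\star)$. The limit does not depend on that sequence, and it lies in $[k,\infty)$.

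With infinite data, one minimizes $\mathcal L$ itself.

**Theorem 2.** Define $e$ by (10) with $D(X)=k^{1/(1+\alpha)}X^{-\alpha/(1+\alpha)}$. Then $N^\alpha\inf_\theta\mathcal L(\theta)\to\inf_qe(q)$ in probability.

*Proof.* We have $N^\alpha\mathcal L=H/N$ with $\nu_I=(N/I)^{1+\alpha}$. These weights give $D(X)=\int_0^\infty dr/(r^{1+\alpha}+X)$, which is the stated function. By Proposition 2, it remains only to exclude large $|\theta|$.

Keep the first $2pN$ fields, whose weights are bounded below. Apply Proposition 1 to their parts of degree $p$, with unit weights and $c(t)=t^p$. A constant profile gives $2p/(1+p\chi)-1/\chi$, which is positive for large $\chi$. Together with Fact C, this shows that w.h.p.

$$
\sqrt{H(\theta)/N}\ge|\theta|^p/C-C(1+|\theta|)^{p-1}\qquad\text{for all }\theta. \qquad∎
$$

### 3.5 Comparing to Earlier Methods

The expansion in [5] follows the solution that branches off the linear one. Our approach locates the global minimum without constructing it.

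Functionals like (10) arise from replica calculations for random nonlinear equations [9, 10]. Montanari and Subag [11] proved bounds on when such equations can be solved and analyzed algorithms for them. The function $\bar\xi(t)\xi'(t)/t$, which controls §4.3, also appears in their analysis.

The telescoping sum in §3.2.1 is the scheme of Aizenman, Sims and Starr [16]. The idea of enforcing the GG identities at a contact point is Mourrat's [15]. The Gaussian comparison in Appendix A follows Talagrand [17]. We claim no novelty for these tools, and we understand that similar combinations have recently been applied to perceptron models, whose fields are linear in the spins.

## 4 Discussion of Results

### 4.1 The Disappearance of the Pole

**Corollary 1.** Let $p\ge2$ and $0<\tau\le1$. As $\gamma\to0$ through values allowed in (25),

$$
L(\tau,\gamma)\longrightarrow L_0(\tau)=k\,\bar\xi(q_c),\qquad q_c=\min\{q>0:\tau_c(q)\ge\tau\}.
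$$

The function $L_0$ is bounded on $(0,1]$. For $\tau<1$, it satisfies $k\le L_0(\tau)<k/(1-\tau)$. In the quadratic model,

$$
2+\kappa^{-1/2}\le\frac{L_0(1)}k\le3+(2/\kappa)^{1/2}. \tag{26}
$$

*Proof.* From (21), $XD(X)=\tau d$, which increases to $\tau$ as $X\to\infty$. Multiplying profiles by large constants shows that $e(q)=0$ exactly when $\tau\le\tau_c(q)$.

For $p\ge2$, the function $\Gamma$ is positive, continuous and unbounded. By (11), $e(q)=0$ once $\Gamma(q)\ge1$. Hence $q_c$ exists, by lower semicontinuity, and is bounded uniformly over $\tau\le1$.

Comparison with $q_c$ gives $q_\star\le q_c$ and $e(q_\star)\le\gamma q_c$. Lower semicontinuity then gives $q_\star\to q_c$. By (24), the term $L_\parallel$ tends to zero, which leaves $k\bar\xi(q_c)$.

For $\tau<1$, the lower bound in (11) strictly exceeds $\tau$ at the point where $\xi(q)=\tau/(1-\tau)$. By continuity of that bound, $q_c$ lies strictly below this point. Thus $L_0<k/(1-\tau)$.

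In the quadratic model, $\Gamma(q)=\kappa q^2/2$, and $\tau_0(q)<1$ when $\kappa q^2<1$. At $\tau=1$ we therefore have $1\le\kappa q_c^2\le2$, which gives (26). ∎

Every nonlinearity, however weak or strong, thus improves on (1) throughout the overparameterized regime. The height of the remaining peak diverges as $\kappa\to0$, so it cannot be found by expanding in $\kappa$. We make no claim of boundedness as $\tau$ approaches $1$ from above.

### 4.2 The Breakdown of the Duality

As $\tau\to0$, Corollary 1 gives $L_0\to k$. The data-limited law is therefore the same as for the linear model. The parameter-limited law is different.

**Corollary 2.** Let $p\ge2$. Then $N^\alpha\inf_\theta\mathcal L\to k\eta^{-\alpha}$ in probability, for a constant $\eta=\eta(\xi,\alpha)$ with

$$
1<\eta\le\min\{p,\,2\log(1+p)\}.
$$

*Proof.* For the function $D$ in Theorem 2,

$$
D^*(b)=\frac{k\,\alpha^\alpha}{(1+\alpha)^{1+\alpha}}\,b^{-\alpha}.
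$$

Choose $q$ with $\xi(q)=\alpha$. By (11), $\tau_c(q)>\alpha/(1+\alpha)$. Then (12) gives $e(q)<k$, so $\eta>1$.

For the other direction, fix $q$ and $X_0>0$. We exhibit profiles with

$$
\mathcal P_q(\chi)\ge\bar\xi(q)D(X_0)-\lambda\,\xi(q)/X_0 .
$$

- The constant $\chi=X_0/\xi'(q)$ works with $\lambda=p$, because $q\xi'(q)\le p\,\xi(q)$.
- The profile $\chi(t)=\frac{X_0}{2\xi(q)}(q+q/p-t)$ has $X\le X_0$, and it works with $\lambda=2\log(1+p)$.

Optimizing over $X_0$ gives

$$
e(q)\ge k\lambda^{-\alpha}\,\frac{\alpha^\alpha}{(1+\alpha)^{1+\alpha}}\,\frac{(1+\xi(q))^{1+\alpha}}{\xi(q)^\alpha}\ge k\lambda^{-\alpha}. \qquad∎
$$

In this model, learning a representation makes parameters more valuable and leaves the value of samples unchanged. The gain is limited: order $N^p$ meta features multiply the effective parameter count by at most a logarithm of $p$.

### 4.3 The Breakdown of Perturbation Theory

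When a constant profile is optimal, (25) becomes elementary. In spin glass language this is the replica-symmetric phase, and its failure is a glass transition. For the quadratic model we can locate the transition exactly.

**Corollary 3.** Let $\xi(t)=t+\kappa t^2$, and consider the condition

$$
3\kappa q^2+4\kappa^2q^3\le1. \tag{27}
$$

(a) If $q>0$ and $e(q)>0$, a constant profile attains $e(q)$ if and only if (27) holds. When this happens at $q_\star$, the loss (25) is $\bar\xi(q_\star)\ell(X)$, where the parameter $d$ in (21) solves

$$
\tau d\,\frac{d+\alpha(1-d)}{1+\alpha(1-d)}=\tau_0(q_\star).
$$

(b) For $0<\tau\le1$, let $q_0$ be the positive root of $(2-\tau)\kappa q^2+(1-\tau)q=\tau$. There is $\tau_g\in(0,1)$ such that $q_0$ satisfies (27) exactly when $\tau\le\tau_g$. For $\tau\le\tau_g$,

$$
L_0(\tau)=k\,\bar\xi(q_0)=k\,\frac{1-\kappa q_0^2}{1-\tau}. \tag{28}
$$

For $\tau_g<\tau\le1$, we have $L_0(\tau)>k\,\bar\xi(q_0)$.

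*Proof.* Let $h=\bar\xi\,\xi'$, and let $dh$ include an atom $h(0)$ at zero. Direct calculation gives

$$
th'(t)-h(t)=3\kappa t^2+4\kappa^2t^3-1 .
$$

For any continuous $\varphi$, Fubini's theorem gives

$$
\int\Big(\xi'(t)\varphi(t)+\int_t^q\xi''\varphi\Big)d\bar\xi(t)=\int\varphi\,dh. \tag{29}
$$

Suppose (27) holds. Then $h(t)/t$ decreases on $(0,q]$, so $h(t)/h(q)\ge t/q$. The quantity $X(t)/\xi'(q)$ is a weighted average of values of $\chi$. Jensen's inequality, (29), and the monotonicity of $1/\chi$ give

$$
\int\frac{d\bar\xi}X\le\frac1{\xi'(q)^2}\int\frac{dh}\chi\le\frac{h(q)}{q\,\xi'(q)^2}\int_0^q\frac{dt}\chi .
$$

Hence $\tau_c(q)=\tau_0(q)$, and the two bounds in (12) coincide. If $e(q)>0$, the supremum defining $D^*$ is attained where $-X^2D'(X)=\tau_0(q)$. Substituting (21) gives the equation for $d$.

Suppose (27) fails. Take a constant profile that is stationary among constants. By (29), the derivative of $\mathcal P_q$ in a direction $\varphi$ is

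$$
\frac1{\chi^2}\int\varphi\,\Big(dt-\frac q{h(q)}\,dh\Big).
$$

The direction $\varphi(t)=-(t-t_0)_+$ preserves the class of profiles for small steps. Since $qh'(q)>h(q)$, the derivative is positive for $t_0$ close to $q$. This proves (a).

For (b), note that $\tau_0$ is strictly increasing and $\tau_0(q_0)=\tau$. As $\tau$ increases from $0$ to $1$, $q_0$ increases from $0$ to $\kappa^{-1/2}$, where (27) fails. This defines $\tau_g$.

For $q<q_0$, we have $\tau_c(q)\le\tau_0(q)<\tau$. If (27) holds at $q_0$, then $\tau_c(q_0)=\tau$, so $q_c=q_0$.

Otherwise, apply the preceding variation at $q_0$ with $D(X)=\tau/X$, for which every constant profile gives zero. It shows that $\tau_c(q_0)<\tau$, so $q_c>q_0$. ∎

At fixed $\tau<1$, condition (27) holds for small $\kappa$. Expanding (28) gives

$$
L_0=\frac k{1-\tau}\Big[1-\frac{\kappa\tau^2}{(1-\tau)^2}+O(\kappa^2)\Big].
$$

The first term is (1). The second is the overparameterized clean-label correction of [5, Theorem 4.1]. Formula (28) sums this series to all orders, but it stops giving the loss at $\tau_g$. In particular, the learning curve is not analytic there.

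### 4.4 Beyond Independent Meta Features

In a real network, meta features are correlated with the features. Our exact formula does not cover this case. A classical sign-counting argument [20, 21] does show that correlations cannot improve the parameter exponent.

**Proposition 3.** Keep the data and teacher of §3.1. Let $z(x;\theta)$ be any polynomial of degree at most $p$ in $\theta\in\mathbb R^N$, whose coefficients are square-integrable functions of $x$ chosen independently of $w$. With probability at least $1-e^{-N}$,

$$
\inf_\theta\mathbb E_x\big(z(x;\theta)-w\cdot x\big)^2\ge C_\alpha^{-1}\big(N\log(1+p)\big)^{-\alpha}.
$$

*Proof.* Let $F_I(\theta)$ be the coefficient of $x_I$ in the orthogonal projection of $z$ onto linear functions. For $m\ge N$, the polynomials $F_1,\dots,F_m$ realize at most $(8epm/N)^N$ sign patterns, zeros included [20].

For a fixed pattern, the events $\{|w_I|\ge1,\ w_IF_I\le0\}$ are independent, and each has probability at least $0.15$. By Hoeffding's inequality, at least $m/10$ of them occur, except with probability $e^{-m/200}$. When they do, the loss is at least $m\lambda_m/10$.

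Take $m=\lceil CN\log(1+p)\rceil$ and apply a union bound over the patterns. ∎

## 5 Conclusion and Open Directions

We have solved the polynomial extension of the scaling model of [1], for independent Gaussian meta features and clean labels from a Gaussian teacher. Of the three properties of (1), the common exponent survives representation learning. The duality is broken, and the ridgeless loss at $T=N$ becomes finite.

#### Can Training Reach the Minimum?

Our results describe the global minimizer and do not show that gradient descent finds it. Beyond the transition (27), an efficient algorithm might obtain only part of the gain. Extending the algorithms of [11] to power-law weights would allow their loss to be compared with the optimum computed here.

## Appendix A: The Spherical Integral

We prove (19). By (7), we may set $\mu=0$.

Let $g\in\mathbb R^N$ be standard Gaussian. For $A>0$ and $h\in\mathbb R^N$,

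$$
\mathbb E\,e^{h\cdot g-(A-1)|g|^2/2}=A^{-N/2}e^{|h|^2/2A}.
$$

Restrict the left side to $N\le|g|^2\le N+1$, an event of probability at least $1/(C\sqrt N)$. Spherical averages of $e^{h\cdot g}$ increase with the radius. Therefore

$$
\log\int e^{\sqrt N\,h\cdot\sigma}d\sigma\le\frac{|h|^2}{2A}+\frac N2\,\phi(A)+\frac A2+C\log N,
$$

where in this appendix $\phi(z)=z-1-\log z\ge0$.

Put $\chi_i=\chi_{\zeta_*}(r_i)$, and choose

$$
A_0=1/\chi_0,\qquad A_i=A_{i-1}+m_iy_i,\qquad A=A_l .
$$

Apply the recursion of Fact A to $|h|^2/2A$, with $h=\sum_i\sqrt{y_i}\,g_{a|i}$. Up to the error allowed in (19), this gives

$$
\frac{2f(0,y,0)}N\le\phi(A_l)+y_0\chi_0+\sum_{i=1}^l\frac1{m_i}\log\frac{A_i}{A_{i-1}}-\sum_{i=0}^ly_i .
$$

From the definitions, $\chi_l=1-r_l$ and $1-b_0=\chi_0$. For $i\ge1$,

$$
1-b_i=\chi_i+m_ir_i=\chi_{i-1}+m_ir_{i-1}.
$$

Also,

$$
2S=\frac{r_0}{\chi_0}+\sum_{i=1}^l\frac1{m_i}\log\frac{\chi_{i-1}}{\chi_i}+\log\chi_l .
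$$

Set $z_i=A_i\chi_i$, so that $z_0=1$. For $i\ge1$,

$$
y_i(1-b_i)=\frac{z_i-z_{i-1}}{m_i}+A_ir_i-A_{i-1}r_{i-1}.
$$

Substituting and telescoping, we find, up to the same error,

$$
\frac{2f}N+\sum_ib_iy_i-2S\le\phi(z_l)-\sum_{i=1}^l\frac{\phi(z_i)-\phi(z_{i-1})}{m_i}
=-\sum_{i=1}^l\Big(\frac1{m_i}-\frac1{m_{i+1}}\Big)\phi(z_i)\le0 .
$$

This is (19).

## Appendix B: The Spectrum of the Training Set

Write $\Phi=\Lambda_T^{1/2}G$, where $G$ has independent standard Gaussian rows $G_I\in\mathbb R^T$.

### B.1 Operator Bounds

The first $4T$ rows, together with Fact C, give $\Phi^\top\Phi\succeq1/C$ w.h.p.

Next, split the rows into a head $I\le T/4$ and a tail. On the tail, $\Lambda_T$ has norm $O(1/T)$ and trace $O(1)$. Chevet's inequality and Gaussian concentration [18] give $\|\Phi_{\rm tail}\|\le C$ w.h.p. By Fact C, for every vector $v$,

$$
\sqrt T\,|\Lambda_T^{1/2}v_{\rm head}|\le4|\Phi_{\rm head}^\top v_{\rm head}|\le4|\Phi^\top v|+C|v| .
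$$

Also, $\sqrt T\,|\Lambda_T^{1/2}v_{\rm tail}|\le C|v|$. Hence $T\Lambda_T\preceq C(1+\Phi\Phi^\top)$.

### B.2 Limits

We use the standard leave-one-out argument [19]. Fix $g=1/X$, and let

$$
m=T^{-1}\operatorname{tr}(g+\Phi^\top\Phi)^{-1},\qquad
\Delta(g)=\operatorname{tr}\big[\Lambda_T(g+\Phi\Phi^\top)^{-1}\big].
$$

Let $m_I=T^{-1}G_I^\top(g+\Phi_{-I}^\top\Phi_{-I})^{-1}G_I$, where $\Phi_{-I}$ omits row $I$. The rank-one inversion formula gives

$$
1-gm=\frac1T\sum_I\frac{m_I}{(I/T)^{1+\alpha}+m_I},\qquad
g\Delta(g)=\frac1T\sum_I\frac1{(I/T)^{1+\alpha}+m_I}.
$$

For fixed $R$, concentration of Gaussian quadratic forms and rank-one interlacing give $\max_{I\le RT}|m_I-m|\to0$ in probability. The terms with $I>RT$ have total expectation $O(R^{-\alpha})$. Furthermore,

$$
\int_0^\infty\frac{dr}{r^{1+\alpha}+m}=\frac{(km)^{1/(1+\alpha)}}m .
$$

Thus $m$ converges to the unique solution of $1-gm=(km)^{1/(1+\alpha)}$. Call this common value $d$. Then

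$$
g=\frac{k(1-d)}{d^{1+\alpha}},\qquad
\frac1N\sum_i\frac{\nu_i}{1+\nu_iX}\to\tau gd=D(X),\qquad
\Delta(g)\to\frac d{1-d}.
$$

In the limit, $gm\to1$ as $g\to\infty$, so no spectral mass escapes to infinity. Together with $\nu_i\ge1/C$, this verifies the assumption following (9).

Since $\Delta$ is convex, its derivative also converges. This gives

$$
\operatorname{tr}\big[\Lambda_T(1+X\Phi\Phi^\top)^{-2}\big]=-g^2\Delta'(g)\to\ell(X).
$$

Finally, B.1 gives $0\le g\Delta(g)-\operatorname{tr}[\Lambda_T\Pi]\le Cg$, while $g\Delta(g)\to kd^{-\alpha}$. Letting $g\to0$ yields $\operatorname{tr}[\Lambda_T\Pi]\to k$. This proves (22).
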